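# On the Monotonicity of the Heat Flow Across a Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized cut of a Gaussian similarity graph with bandwidth $t$ approximates a heat flow $\alpha(t)$, which tends to the weighted volume of the cluster boundary as $t\to0$. We ask whether this approach is monotone. For a constant density it is, for every measurable cluster of finite volume in every dimension. For densities with bounded logarithmic derivatives it is monotone up to a factor $e^{Ct}$, which cannot be omitted and does not depend on the partition. Both facts follow from a sharp, dimension-free monotonicity formula for diffusions with curvature bounded below. The formula also shows that the Gaussian noise sensitivity of any set, divided by the angle of the noise, is nonincreasing. The corresponding sharp comparisons were previously known when one scale is an integer multiple of the other.

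**keywords:** Graph Cuts, Heat Flow, Noise Sensitivity

## 1 Introduction

Suppose that a distribution with density $p$ has been split into two clusters along a surface $S$. To score the split, one draws a sample, joins its points by Gaussian weights of bandwidth $t$, and adds up the normalized weights of the edges that cross $S$. Narayanan, Belkin and Niyogi [14] showed that after rescaling, this score tends to a number $\alpha(t)$ as the sample grows. They also showed that $\alpha(t)$ tends to the *weighted volume* $\int_S p$ as $t\to0$.

In practice $t$ is positive, and the graph measures $S$ with a ruler of length about $\sqrt t$. A shorter ruler follows more of the bends of a coastline, so we expect it to report a greater length. Is this true of $\alpha$? Or can a boundary resonate with one bandwidth, and look larger there than at a slightly smaller one?

The bounds of [14] do not decide this. They concern rulers shorter than the smallest feature of $S$, whereas a resonance would occur at the scale of the features. In high dimension there is also a reason to expect one: a Gaussian step has nearly deterministic length, so a partition might be tuned to it.

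We show that no partition can do this. For smooth densities with bounded logarithmic derivatives, the growth of $\alpha$ with $t$ is bounded in terms of $p$ alone, however rough the boundary may be. When $p$ is constant there is no growth at all.

## 2 Connections and related work

### 2.1 Heat flow and boundary volume

Ledoux [11] bounded the heat leaving a set by its perimeter, with the sharp constant, in Euclidean and Gaussian space. Miranda, Pallara, Paronetto and Preunkert [12] identified the Euclidean small-time limit for all sets of finite perimeter. De Ponti and Mondino [5] proved Ledoux's bound under an arbitrary lower bound on curvature, even on nonsmooth spaces. In the notation of Section 3, their inequality is
$$\sqrt{2\pi}\,H_{1_{S_1}}(t)/\theta(t)\le\int_S p .$$
These results compare time $t$ with time $0$. For smooth spaces, we compare any two times with the same normalization.

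### 2.2 Threshold dynamics

For constant $p$, $\alpha(t)$ is a multiple of the thresholding energy of Esedoğlu and Otto [6]. Cutting a Gaussian step into $n$ equal pieces gives $\alpha(n^2t)\le\alpha(t)$ for integers $n$; see [6] and [10, (37)].

That argument uses only the subadditivity of $z\mapsto|S_1\triangle(S_1+z)|$, and subadditivity alone cannot give monotonicity. Indeed $z\mapsto\lceil|z|\rceil$ is subadditive, but for a standard Gaussian vector $X$ in high dimension $d$, the quantity $\mathbb E\lceil\varepsilon|X|\rceil/\varepsilon$ is larger at $\varepsilon=1.1/\sqrt d$ than at $\varepsilon=0.9/\sqrt d$.

Laux and Lelmi [9] proved Γ-convergence of the thresholding energy on weighted manifolds. In their Section 5.1 they single out monotonicity of its analogue on a finite graph as a missing ingredient. This is the closest earlier question that we know. Our theorem gives monotonicity in the continuum and does not address finite graphs.

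### 2.3 Gaussian noise sensitivity

Kindler and O'Donnell [8] showed that Gaussian noise sensitivity is subadditive in the angle of the noise. They deduced Borell's inequality [3] for sets of measure $1/2$ at the angles $\pi/(2n)$. Theorem 3 removes the restriction to integer ratios from their comparison.

Our proof borrows the substitution $w=\Phi^{-1}(P_sf)$, where $\Phi$ is the standard normal distribution function, from semigroup proofs of Gaussian isoperimetry [2, 13]. The function $\Psi$ below is $2\pi$ times Owen's $T$-function. Up to a factor and a linear term, it is the diagonal of the function used by Mossel and Neeman [13]. Adding divergences and completing squares is a standard way to study entropies; see [7]. The new ingredient is the functional (11), in which the entropy itself changes with time.

## 3 Summary of the Main Results

Let $S_1\subset\mathbb R^d$ be measurable and let $S_2$ be its complement. No regularity of the boundary is assumed.

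**Definition 1** *Following [14], put*
$$K_t(x,y)=\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{d/2}},\qquad K_tp(x)=\int K_t(x,y)p(y)\,dy,\qquad \psi_t=\frac{p}{\sqrt{K_tp}},$$
$$\alpha(t)=\sqrt{\frac\pi t}\int_{S_1}\int_{S_2}K_t(x,y)\psi_t(x)\psi_t(y)\,dx\,dy .$$
*We allow $p\equiv1$. A probability density on $\mathbb R^d$ is called* tame *if it is smooth and positive and each derivative of $\log p$ of order at least one is bounded.*

For example, finite mixtures of translates of $c\,e^{-\sqrt{1+|x|^2}}$ are tame. The following theorem answers our question.

**Theorem 1**

*(a) If $p\equiv1$ and $0<|S_1|<\infty$, then $\alpha$ is strictly decreasing on $(0,\infty)$.*

*(b) If $p$ is tame, there is a constant $C=C(p)$ such that, for every measurable $S_1$, the function $e^{-Ct}\alpha(t)$ is nonincreasing on $(0,1]$.*

*(c) One cannot take $C=0$ in (b), even when $p$ is log-concave and $d=1$.*

Since $C$ does not depend on $S_1$, part (b) also holds for the infimum of $\alpha(t)$ over any fixed family of partitions, such as the balanced ones.

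We prove Theorem 1 by comparing $\alpha$ with the flow of a diffusion, for which there is an exact law.

**Definition 2** *Let $d\mu=p\,d\mathrm{vol}$ be a probability measure on $M$, with $p$ smooth and positive. For $\rho\in\mathbb R$, call $(M,p)$* $\rho$-admissible *if $\mathrm{Ric}-\nabla^2\log p\ge\rho$ and one of the following holds:*

*(i) $M$ is a compact connected Riemannian manifold whose boundary is empty, or smooth and convex;*

*(ii) $M=\mathbb R^d$ and each derivative of $\log p$ of order at least two is bounded.*

*Let $P_t$ be the semigroup generated by $\mathcal L=\Delta+\nabla\log p\cdot\nabla$, with Neumann conditions if there is a boundary. For measurable $f:M\to[0,1]$, put*
$$H_f(t)=\int(1-f)\,P_tf\,d\mu,\qquad \sigma^2(t)=2\int_0^te^{2\rho s}\,ds,\qquad \theta(t)=\int_0^t\frac{ds}{\sigma(s)} .$$

Explicitly,
$$\theta(t)=\begin{cases}\rho^{-1/2}\arccos e^{-\rho t},&\rho>0,\\ \sqrt{2t},&\rho=0,\\ |\rho|^{-1/2}\operatorname{arccosh}e^{|\rho|t},&\rho<0.\end{cases}$$
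Every tame density is admissible for some $\rho$, as is every finite mixture of Gaussians with a common covariance. The operator $\mathcal L$ is the limiting generator of the random walk whose edge weights are the normalized weights of [14]; see [4].

**Theorem 2** *If $(M,p)$ is $\rho$-admissible and $f:M\to[0,1]$ is measurable, then*
$$t\longmapsto H_f(t)/\theta(t)\quad\text{is nonincreasing on }(0,\infty).$$
*The normalization is optimal for every $\rho$. If a positive function $\vartheta$ can replace $\theta$ for all such $M,p,f$, then $\theta/\vartheta$ is nonincreasing.*

For the Gaussian measure this takes a simple form.

**Theorem 3** *Let $X,X'$ be independent standard Gaussian vectors in $\mathbb R^d$. For every measurable set $A$, the function*
$$\theta\longmapsto\frac1\theta\,\Pr\big[1_A(X)\ne1_A(X\cos\theta+X'\sin\theta)\big]$$
*is nonincreasing on $(0,\pi/2]$.*

Ledoux's Gaussian inequality is the comparison with $\theta\to0$. Borell's inequality for sets of measure $1/2$ is the comparison with $\theta=\pi/2$.

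Spectral clustering rounds an eigenfunction to its sign. Theorem 2 limits how close the two can be.

**Theorem 4** *Let $(M,p)$ be $\rho$-admissible, and let $\phi$ be an eigenfunction of $-\mathcal L$ in $L^2(\mu)$ with eigenvalue $\lambda>0$. Then*
$$\frac{\|\phi\|_1^2}{\|\phi\|_2^2}\le\inf_{t>0}\frac{e^{\lambda t}}{1+\lambda\sigma(t)\theta(t)} .$$
*For $\rho=0$ the right side is $\sqrt e/2=0.824\ldots$, whatever the dimension and the eigenvalue.*

For comparison, the cosine on an interval has ratio $8/\pi^2=0.810\ldots$.

## 4 Proofs

Theorem 3 is Theorem 2 for the standard Gaussian density, with $\rho=1$. By Mehler's formula, the probability in question is $2H_{1_A}(t)$ when $\cos\theta=e^{-t}$. The endpoint $\pi/2$ follows by letting $t\to\infty$.

For Theorem 4, take $\|\phi\|_2=1$. Let $\chi=\pm1$ be the sign of $\phi$ and let $f=(1+\chi)/2$. Then $4H_f(t)=1-\langle\chi,P_t\chi\rangle$ and $\langle\chi,\phi\rangle=\|\phi\|_1$. The spectral theorem gives
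$$4H_f(t)\le1-\|\phi\|_1^2e^{-\lambda t},\qquad 4H_f'(t)\ge\|\phi\|_1^2\,\lambda e^{-\lambda t}.$$
Theorem 2 says that $\sigma\theta H_f'\le H_f$, and the bound follows. When $\rho=0$ we have $\sigma\theta=2t$, and the infimum is attained at $t=1/(2\lambda)$.

It remains to prove Theorems 2 and 1.

**Theorem 2:**

Fix $t>0$ and let $T=t/2$. Integrals without a stated measure are over $M$ with respect to $\mu$. With $u=P_Tf$, symmetry of the semigroup gives $H_f(t)=\int u(1-u)$ and $H_f'(t)=\int|\nabla u|^2$. Since $\theta'=1/\sigma$, we must prove
$$\int u(1-u)\ \ge\ \sigma(t)\theta(t)\int|\nabla u|^2. \tag{1}$$
We will construct a nondecreasing function $G$ on $(0,T]$ which starts at $0$ and ends at $\pi$ times the difference of the two sides.

Both sides of (1) are continuous in $f\in L^2(\mu)$. We may therefore assume that $\varepsilon\le f\le1-\varepsilon$, and that $f$ is a constant plus a smooth function with compact support in the interior of $M$. Then $P_sf$ takes values in $[\varepsilon,1-\varepsilon]$, and each of its spatial derivatives is bounded for $0\le s\le T$. In case (ii) this follows by differentiating the stochastic flow, whose drift has bounded derivatives.

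In case (ii) we also have $|\nabla\log p|\in L^2(\mu)$. This follows from Cauchy–Schwarz and the identity
$$\int\xi^2|\nabla\log p|^2=-\int\big(\xi^2\Delta\log p+2\xi\,\nabla\xi\cdot\nabla\log p\big)$$
for cutoff functions $\xi$. All integrands and vector fields below are $O(1+|\nabla\log p|^2)$, locally uniformly in $s$. We may thus differentiate under the integral sign and integrate by parts with no contribution from infinity.

*Step 1. Integration by parts.* For $0<s\le T$ write $\sigma=\sigma(s)$ and $E=e^{2\rho s}=1+\rho\sigma^2$. A dot denotes the operator $\sigma^2\partial_s$, and $D$ denotes $\sigma\nabla$. Put
$$w=\Phi^{-1}(P_sf),\qquad g=|Dw|,\qquad \ell=\sigma^2\mathcal Lw,\qquad h=\sigma^2\,\frac{\nabla^2w(\nabla w,\nabla w)}{|\nabla w|^2},$$
with $h=0$ where $\nabla w=0$. Thus $Dw\cdot D(g^2)=2g^2h$. The heat equation and $\partial_s\sigma^2=2E$ give
$$\dot w=\ell-wg^2,\qquad (g^2)^{\boldsymbol\cdot}=2Eg^2+2Dw\cdot D\ell-2g^4-4wg^2h. \tag{2}$$
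Bochner's formula and the curvature bound give
$$\tfrac12\sigma^2\mathcal L(g^2)-Dw\cdot D\ell\ \ge\ h^2+(E-1)g^2. \tag{3}$$
On the boundary, the outward normal derivatives satisfy $\partial_nw=0$ and, by convexity, $\partial_n(g^2)\le0$.

We shall use the gradient bound of Bakry and Ledoux ([2], [1, Proposition 8.6.1]), which in this notation is
$$g\le1. \tag{4}$$
It also follows from the maximum principle, including when there is a boundary. Indeed $g\to0$ uniformly as $s\to0$, and (2) and (3) give
$$(g^2)^{\boldsymbol\cdot}\le\sigma^2\mathcal L(g^2)-2w\,Dw\cdot D(g^2)+2g^2(1-g^2).$$

For a number $\gamma>0$, let $\omega=e^{-\gamma w^2/2}$ and $Z=-\int\omega\,Dw\cdot D\ell$. Integrating by parts, either directly or after using (3), we obtain
$$Z=\int\omega\,(\ell^2-\gamma g^2w\ell), \tag{5}$$
$$Z\ge\int\omega\,\big(h^2+(E-1)g^2-\gamma g^2wh\big). \tag{6}$$
For any polynomial $m$, the vector field $\omega\,w\,m(g)\,Dw$ is $C^1$ and tangent to the boundary. Its weighted divergence integrates to zero:
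$$0=\int\omega\,\big[(1-\gamma w^2)g^2m(g)+m(g)\,w\ell+g\,m'(g)\,wh\big]. \tag{7}$$

*Step 2. The coefficients.* Define the following functions of $s\in(0,T]$:
$$r=\frac{\sigma^2(s)}{\sigma^2(t)},\qquad \beta=\frac{\sigma(s)}{\sigma(t-s)},\qquad \gamma=1+\beta^2,\qquad q=\gamma+2(E-1).$$
Then $0<\beta\le1$ and $\beta(T)=1$. Also $q=E+\beta^2e^{2\rho(t-s)}>0$. The identity $\sigma^2(t)=\sigma^2(s)+E\sigma^2(t-s)$ gives $r=\beta^2/(\beta^2+E)$. Hence
$$\dot E=2E(E-1),\qquad \dot r=2Er,\qquad \dot\beta=q\beta,\qquad (\beta/E)^{\boldsymbol\cdot}=\gamma\beta/E .$$

Let $\zeta=\rho\sigma^2(t)r^2=(E-1)r$. Then $1+\zeta=E\gamma r/\beta^2>0$, so we can define
$$a=\frac1{2\beta}\int_0^r\frac{dv}{1+\rho\sigma^2(t)v^2}>0 .$$
We have $(\beta a)^{\boldsymbol\cdot}=Er/(1+\zeta)=\beta^2/\gamma$. Together with $\dot q=2q\beta^2+4E(E-1)$ and $q+\gamma=2(\beta^2+E)$, this gives
$$\dot a=\frac\beta\gamma-qa,\qquad (qa)^{\boldsymbol\cdot}-\gamma qa=\frac{q\beta}\gamma-2E\gamma a. \tag{8}$$
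Consequently $J=qaE/\beta$ satisfies
$$\frac{\dot J}E=1+\frac{2(E-1)}\gamma-(1+\zeta)\int_0^1\frac{dv}{1+\zeta v^2}.$$
If $\rho\ge0$, the integral is at most $1$, so $\dot J/E\ge(E-1)(2/\gamma-r)\ge0$. If $\rho\le0$, all three inequalities are reversed. Now set
$$b=\begin{cases}qa=J\beta/E,&\rho>0,\\ J(T)\,\beta/E,&\rho\le0,\end{cases}\qquad\qquad \delta=\dot b-\gamma b .$$
The monotonicity of $J$ shows that
$$0<b\le qa,\qquad b=qa\ \text{ at }s=T,\qquad \delta\ge0. \tag{9}$$

Finally put $c_0=qa-b\ge0$ and $c_1=\gamma a+b$. By (8),
$$\frac{q\beta}\gamma-\dot c_0=(1-\beta^2)c_1+2\beta^2b+\delta,\qquad \beta-\dot c_1=(1-\beta^2)qa-\gamma b-\delta. \tag{10}$$
All of $\beta,a,b,c_0,c_1$ tend to $0$ as $s\to0$.

When $\rho=0$ these definitions reduce to $\beta^2=s/(t-s)$, $q=\gamma$, $a=\beta/(2\gamma)$, $b=\beta/2$, $c_0=\delta=0$ and $c_1=\beta$.

*Step 3. The functional.* With $\gamma$ as in Step 2, let
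$$\Psi(w,\beta)=\int_0^\beta\frac{e^{-(1+v^2)w^2/2}}{1+v^2}\,dv,\qquad k=c_0+c_1g^2,$$
$$G(s)=\int\big(\Psi(w,\beta)-\omega k\big). \tag{11}$$
We have $\Psi_\beta=\omega/\gamma$ and $\Psi_w=-e^{-w^2/2}\int_0^{\beta w}e^{-v^2/2}dv$. It follows that $\Psi_{ww}+w\Psi_w=-\beta\omega$. By (2) and one integration by parts,
$$\Big(\int\Psi\Big)^{\boldsymbol\cdot}=\int\omega\Big(\beta g^2+\frac{q\beta}\gamma\Big).$$
Also $\dot\omega=-\omega\,[(q\beta^2-\gamma g^2)w^2+\gamma w\ell]$. Using (2) once more,
$$\begin{aligned}\dot G=2c_1Z+\int\omega\Big[&\frac{q\beta}\gamma-\dot c_0+(\beta-\dot c_1-2c_1E)g^2+2c_1g^4\\ &+k(q\beta^2-\gamma g^2)w^2+\gamma k\,w\ell+4c_1g^2wh\Big].\end{aligned}$$

Write $2c_1=n_1+n_2$, where
$$n_1=4\beta^2a,\qquad n_2=2b+2(1-\beta^2)a\ge0 .$$
Apply (5) to $n_1Z$ and (6) to $n_2Z$. Then add (7) with
$$m(g)=4\beta^2(c_0+bg)-\gamma(c_0+c_1g^2).$$
The result is
$$\dot G\ge\int\omega\,(Q+F), \tag{12}$$
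where $Q$ is a quadratic form in $(\ell,h,w)$ with coefficients depending on $s$ and $g$, and $F$ depends only on $s$ and $g$. We now show that both are nonnegative.

*Step 4. Positivity.* Collecting terms,
$$Q=n_1\ell^2+n_2h^2+Q_1\,w\ell+Q_2\,wh+Q_3\,w^2,$$
where
$$\begin{aligned}Q_1&=\gamma k-n_1\gamma g^2+m=4\beta^2(c_0+bg-\gamma ag^2),\\ Q_2&=4c_1g^2-n_2\gamma g^2+gm'=4\beta^2b\,g(1-g),\\ Q_3&=k(q\beta^2-\gamma g^2)-\gamma g^2m=\beta^2\big[k(q+\gamma g^2)-4\gamma g^2(c_0+bg)\big].\end{aligned}$$
Put $Y=\gamma ag^2$. Since $k=c_0+Y+bg^2$ and $qa=c_0+b$,
$$\begin{aligned}aQ_3/\beta^2&=(c_0+Y+bg^2)(c_0+Y+b)-4Y(c_0+bg)\\ &=(c_0+bg-Y)^2+b(c_0+Y)(1-g)^2 .\end{aligned}$$
With $z=wg(1-g)$, it follows that
$$\begin{aligned}Q={}&\frac{\beta^2}a\big(2a\ell+(c_0+bg-Y)w\big)^2+2b\,(h+\beta^2z)^2\\ &+(1-\beta^2)(2ah^2+\beta^2bz^2)+\frac{\beta^2bc_0}a\,w^2(1-g)^2\ \ge\ 0 .\end{aligned}$$

The remaining terms in (12) are
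$$\begin{aligned}F={}&\frac{q\beta}\gamma-\dot c_0+\big[\beta-\dot c_1-2c_1-n_1(E-1)+(4\beta^2-\gamma)c_0\big]g^2\\ &+4\beta^2b\,g^3+(1-\beta^2)c_1g^4 .\end{aligned}$$
By (10) and $q-2(E-1)=\gamma$, the bracket equals
$$-2\gamma(1-\beta^2)a-(2+4\beta^2)b-\delta=-2(1-\beta^2)c_1-6\beta^2b-\delta .$$
Using (10) for the constant term as well, we find
$$F=(1-\beta^2)c_1(1-g^2)^2+2\beta^2b\,(1-g)^2(1+2g)+\delta(1-g^2).$$
This is nonnegative by (4) and (9). Hence $G$ is nondecreasing.

*Step 5. The endpoints.* Since $0\le\Psi\le\beta$ and $0\le\omega k\le c_0+c_1$, we have $G(0+)=0$. Therefore $G(T)\ge0$.

At $s=T$ we have $\beta=1$, $r=1/(1+e^{\rho t})$, $c_0=0$ and $c_1=(q+\gamma)a=2a/r$. Comparing $w$-derivatives and limits at $-\infty$ shows that $\Psi(w,1)=\pi\Phi(w)(1-\Phi(w))=\pi u(1-u)$. Moreover $\omega g^2=2\pi\sigma^2(T)|\nabla u|^2$. Thus $G(T)\ge0$ reads
$$\int u(1-u)\ge4a(T)\,\sigma^2(t)\int|\nabla u|^2 .$$
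By a change of variables,
$$4a(T)\sigma(t)=2\int_0^{\eta(t)}\frac{dv}{1+\rho v^2},\qquad \eta(t)=\frac{\sigma(t)}{1+e^{\rho t}} .$$
Direct calculation gives
$$\eta'(t)=\frac{e^{\rho t}}{\sigma(t)(1+e^{\rho t})},\qquad 1+\rho\eta(t)^2=\frac{2e^{\rho t}}{1+e^{\rho t}} .$$
So $2\int_0^{\eta(t)}dv/(1+\rho v^2)$ has derivative $1/\sigma(t)$ and vanishes at $t=0$. It therefore equals $\theta(t)$, which proves (1).

*Step 6. Optimality.* Take $M=[-R,R]$, $p_R\propto e^{-\rho x^2/2}$ and $f=1_{\{x>0\}}$. This pair is $\rho$-admissible, and
$$H_f(t)=p_R(0)\int_0^t\partial_xP_sf(0)\,ds .$$
On the whole line, the diffusion started at $x$ has at time $s$ the law of $e^{-\rho s}(x+\sigma(s)X)$, with $X$ standard normal. The reflected diffusion agrees with it until it hits $\pm R$. Hence $P_sf(x)\to\Phi(x/\sigma(s))$ locally uniformly as $R\to\infty$, and the derivatives converge by interior parabolic estimates.

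By (4) and approximation, $|\partial_xP_sf(0)|\le1/(\sqrt{2\pi}\,\sigma(s))$. Dominated convergence now gives $H_f(t)/p_R(0)\to\theta(t)/\sqrt{2\pi}$. If $H_f/\vartheta$ is nonincreasing for every $R$, then so is $\theta/\vartheta$. ∎

**Theorem 1:**

*(a)* Suppose first that $S_1$ is bounded. Apply Theorem 2 with $\rho=0$ to the uniform measure on the flat torus of large side $R$. It shows that
$$t^{-1/2}\Big(|S_1|-\int_{S_1}\int_{S_1}\sum_{n\in\mathbb Z^d}K_t(x,y+Rn)\,dx\,dy\Big)$$
is nonincreasing. Letting $R\to\infty$, we see that $\alpha$ is nonincreasing. Approximation of $1_{S_1}$ in $L^2$ extends this to all sets of finite volume.

By Plancherel's theorem, $\alpha$ is real analytic on $(0,\infty)$. It is positive and at most $\sqrt{\pi/t}\,|S_1|$, so it is not constant. Hence it is strictly decreasing.

*(b)* Let $0<t\le1$. Constants depend only on $p$ and may change from line to line. The function $U=\Delta\sqrt p/\sqrt p$ and its gradient are bounded, and multiplication by $\sqrt p$ conjugates $\mathcal L$ to $\Delta-U$. Let $(B_v)_{0\le v\le1}$ be a standard Brownian bridge in $\mathbb R^d$, and put
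$$A_t(x,y)=\mathbb E\exp\Big(-t\int_0^1U\big(x+v(y-x)+\sqrt{2t}\,B_v\big)\,dv\Big),$$
$$j_t(x,y)=\sqrt{\pi/t}\,\sqrt{p(x)p(y)}\,K_t(x,y)\,A_t(x,y).$$
Below, $\iint$ denotes the Lebesgue integral over $S_1\times S_2$. The Feynman–Kac formula gives $\iint j_t=\sqrt{\pi/t}\,H_{1_{S_1}}(t)$.

Differentiating the expectation shows that $|\partial_t\log A_t|\le C$, uniformly in $x$ and $y$. Hence
$$t\,\partial_tj_t=\Big(\frac{|x-y|^2}{4t}-\frac{d+1}2+O(t)\Big)j_t. \tag{13}$$
Since $2\sqrt{p(x)p(y)}\le p(x)+p(y)$, this justifies differentiation under $\iint$.

A tame density is $\rho$-admissible for some $\rho$, and $\sigma(t)\theta(t)=2t(1+O(t))$. Theorem 2 therefore gives
$$\iint\partial_tj_t\le\Big(\frac1{\sigma(t)\theta(t)}-\frac1{2t}\Big)\iint j_t\le C\iint j_t. \tag{14}$$
By (13), the negative part of $\partial_tj_t$ is at most $Cj_t/t$. Combining this with (14),
$$\iint|\partial_tj_t|\le\frac Ct\iint j_t. \tag{15}$$

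Now $\alpha(t)=\iint R_tj_t$, where
$$R_t(x,y)=\frac1{A_t(x,y)}\sqrt{\frac{p(x)\,p(y)}{K_tp(x)\,K_tp(y)}} .$$
Since $|\Delta p|\le Cp$, we have $|\partial_t\log K_tp|\le C$. As $R_{0+}=1$, it follows that $|\partial_tR_t|\le C$, $|R_t-1|\le Ct$ and $R_t\ge1/C$. By (14) and (15),
$$\alpha'(t)=\iint(\partial_tR_t)\,j_t+\iint(R_t-1)\,\partial_tj_t+\iint\partial_tj_t\le C\iint j_t\le C\alpha(t).$$

*(c)* Let $p(x)=1/(\pi\cosh x)$, which is tame and log-concave, and let $S_1=(-\infty,0)$. We have $K_tp/p=1+tp''/p+O(t^2)$ and $p''/p=-1+O(x^2)$. Hence, uniformly for $x\in\mathbb R$ and $t\le1$,
$$\psi_t(x)=\sqrt{p(0)}\,\Big(1-\frac{x^2}4+\frac t2+O(x^4+t^2)\Big).$$
The measure $\sqrt{\pi/t}\,K_t(x,y)\,dx\,dy$ on $\{x<0<y\}$ has total mass one. Under it, $x^2+y^2$ has mean $8t/3$ and $x^4+y^4$ has mean $O(t^2)$. Therefore
$$\alpha(t)=p(0)\big(1+t/3+O(t^2)\big),$$
which exceeds $\alpha(0+)$ for small $t$. ∎

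## 5 Conclusion

For a constant density, reducing the bandwidth always increases the limiting size of a cut. For a tame density the same holds up to a factor determined by the density, with no condition number and no restriction on the partition. Underlying both statements is a monotone quantity whose Gaussian case joins Ledoux's inequality to Borell's inequality at measure $1/2$.

Our results concern the large-sample limit. The natural next step is an approximate version of Theorem 2 for the heat semigroup of the sample graph itself, in the direction proposed in [9].

## References

[1] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[2] D. Bakry and M. Ledoux. "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator." Invent. Math. 123, 1996.

[3] C. Borell. "Geometric bounds on the Ornstein–Uhlenbeck velocity process." Z. Wahrsch. Verw. Gebiete 70, 1985.

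[4] R. R. Coifman and S. Lafon. "Diffusion maps." Appl. Comput. Harmon. Anal. 21, 2006.

[5] N. De Ponti and A. Mondino. "Sharp Cheeger–Buser type inequalities in RCD(K,∞) spaces." J. Geom. Anal. 31, 2021. arXiv:1902.03835.

[6] S. Esedoğlu and F. Otto. "Threshold dynamics for networks with arbitrary surface tensions." Comm. Pure Appl. Math. 68, 2015.

[7] A. Jüngel and D. Matthes. "An algorithmic construction of entropies in higher-order nonlinear PDEs." Nonlinearity 19, 2006.

[8] G. Kindler and R. O'Donnell. "Gaussian noise sensitivity and Fourier tails." CCC 2012.

[9] T. Laux and J. Lelmi. "Large data limit of the MBO scheme for data clustering: Γ-convergence of the thresholding energies." arXiv:2112.06737.

[10] T. Laux and F. Otto. "The thresholding scheme for mean curvature flow and De Giorgi's ideas for minimizing movements." arXiv:1910.11442.

[11] M. Ledoux. "Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space." Bull. Sci. Math. 118, 1994.

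[12] M. Miranda Jr., D. Pallara, F. Paronetto and M. Preunkert. "Short-time heat flow and functions of bounded variation in $\mathbb R^N$." Ann. Fac. Sci. Toulouse Math. 16, 2007.

[13] E. Mossel and J. Neeman. "Robust optimality of Gaussian noise stability." J. Eur. Math. Soc. 17, 2015.

[14] H. Narayanan, M. Belkin and P. Niyogi. "On the relation between low density separation, spectral clustering and graph cuts." NIPS 2006.
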